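# Size Limits of Threshold Certificates for Γ-Robust Multiple-Choice Knapsack Problems with Several Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust planning problem with several uncertain resources splits into ordinary problems, one for each combination of protection thresholds. For one resource, Shao (2026) bounds the resulting multiple-choice knapsack relaxations together and proposes several resources as the next case. We prove worst-case limits on such sharing. Fix $m\ge2$ constraints and $\delta>0$, and allow $K$ options and $B$ thresholds per constraint, where $K\ge B^{1+\delta}$. An objective-independent linear relaxation as strong as the full threshold scan then needs $\Omega(KB^m)$ inequalities in the worst case. Writing out one relaxation per threshold vector attains this size, so the optimal exponent in $K$ is $m+1$.

We also treat a small relative tolerance $\varepsilon$, for instances with an empty choice in each group, integer constraint data, and capacities at most $W$, where $W\ge\varepsilon^{-2}$. Some of these instances require $\Omega((\varepsilon^{-1}\log W)^m)$ inequalities. The worst-case number of Lagrange multipliers in an adaptive certificate is $\Theta(\min\{B,\varepsilon^{-1}\log W\}^m)$. These bounds use no complexity assumption. The main tool is a sunflower argument that passes the quadratic ceiling of fooling sets.

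**Area of review:** Optimization.

**Subject classifications:** Programming, integer: robust knapsack with several constraints; Programming, linear: extended formulations; Analysis of algorithms: lower bounds.

## 1 Introduction

Under a cardinality budget, each uncertain constraint of a binary program contributes one scalar threshold, and fixing all thresholds leaves a nominal problem (Bertsimas and Sim, 2003). With $m$ constraints and $B$ candidate thresholds in each, there are $B^m$ nominal problems. The largest of their LP values is the *threshold certificate*, an upper bound on the robust optimum.

For a multiple-choice knapsack problem (MCKP) with $K$ options and one constraint, Shao (2026) shares work across this family. One Lagrange multiplier is evaluated at all thresholds in nearly linear time, and an adaptive search refines the resulting envelope bound to the certificate. That paper ends by proposing several robust constraints as its theoretical continuation. We ask how much sharing is possible there.

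We measure two costs. One is the number of inequalities in a linear relaxation that may use arbitrary auxiliary variables and cuts, but is built without knowledge of the objective. The other is the number of multipliers in a certificate that may be tailored to the objective.

The obstruction comes from the menus. A group that chooses between two resources can record the threshold of one resource together with one digit of the threshold of the other. Few such groups suffice to make every pairwise function of the digits linear on a face of the relaxation. Random pairwise functions then show that each inequality can serve only a bounded number of the selections on that face.

There are four results.

1. For fixed $m\ge2$ and $\delta>0$, and $K\ge B^{1+\delta}$, the smallest objective-independent relaxation as strong as the certificate has worst-case size $\Theta(KB^m)$ (Theorem 6).
2. For fixed $m\ge2$, small $\varepsilon$, and capacities up to $W\ge\varepsilon^{-2}$, relative error $\varepsilon$ can still force such a relaxation to have $\Omega((\varepsilon^{-1}\log W)^m)$ inequalities. Approximating the weaker envelope bound can force $\Omega(\varepsilon^{-m})$ (Theorem 8).
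3. Evaluating the envelope of one multiplier is W[1]-hard in $m$ (Corollary 9).
4. For fixed $m\ge1$, the same range of $\varepsilon$ and $W$, and the packing instances defined below, the worst-case number of multipliers is $\Theta(\min\{B,\varepsilon^{-1}\log W\}^m)$ (Theorem 10).

The certificate and the envelope bound are those of Shao (2026), extended row by row. The matching upper bounds use standard techniques. The contribution is the lower bounds.

## 2 Multi-constraint robust MCKP and prior-art boundary

### 2.1 The model and its relaxations

Group $i$ has option set $J_i$, and $K=\sum_i|J_i|$. Option $(i,j)$ has value $v_{ij}$. In row $r\in\{1,\dots,m\}$ it has weight $w^r_{ij}\ge0$ and deviation $d^r_{ij}\ge0$. Row $r$ has capacity $W_r$ and integer budget $\Gamma_r$. Let
$$X=\Big\{x\ge0:\ \sum_{j\in J_i}x_{ij}=1\text{ for all }i\Big\}.$$
A *selection* is an integer point of $X$. It is *robust feasible* if, in every row $r$, its weight plus its $\Gamma_r$ largest deviations is at most $W_r$.

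The thresholds of row $r$ are $0$ and the numbers $d^r_{ij}$. For a vector $\theta$ of thresholds, put $c_r(\theta)=W_r-\Gamma_r\theta_r$ and
$$P_\theta=\Big\{x\in X:\ \sum_{i,j}\big(w^r_{ij}+[d^r_{ij}-\theta_r]_+\big)x_{ij}\le c_r(\theta)\ \text{ for all }r\Big\}.\tag{1}$$
A selection is robust feasible exactly when it lies in some $P_\theta$. This is the Bertsimas–Sim reduction applied to each row; see also Álvarez-Miranda et al. (2013). The threshold hull and the certificate are
$$T=\operatorname{conv}\bigcup_\theta P_\theta,\qquad M(v)=\max_{x\in T}v^\top x.$$
For $\lambda\in\mathbb R^m_{\ge0}$, define
$$D(\lambda,\theta)=\sum_r\lambda_rc_r(\theta)+\sum_i\max_{j\in J_i}\Big\{v_{ij}-\sum_r\lambda_r\big(w^r_{ij}+[d^r_{ij}-\theta_r]_+\big)\Big\}.\tag{2}$$
The *envelope* is $\phi(\lambda)=\max\{D(\lambda,\theta):P_\theta\ne\varnothing\}$, and the *envelope bound* is $U(v)=\inf_{\lambda\ge0}\phi(\lambda)$. Weak duality gives $M(v)\le U(v)$. For $m=1$ and $n$ groups, Shao's notation is recovered by $a_{ij}=W_1/n-w^1_{ij}$.

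A *linear relaxation* is a system of linear equations and inequalities, in $x$ and auxiliary variables, whose projection $P$ contains every robust feasible selection. It may depend arbitrarily on the constraint data, but not on $v$. Its *size* is its number of inequalities, and its bound is $\mathrm{LP}(v)=\sup_{x\in P}v^\top x$. It is allowed to cut off fractional points of $T$.

A *packing instance* has integer constraint data and, in every group, a dummy option with zero weights and deviations. For these instances we consider only values $v\ge0$ that vanish on the dummies. Constants in asymptotic notation depend only on $m$ and, where it appears, $\delta$.

**Proposition 1 (Disjunctive upper bounds).** *If each row has at most $B$ thresholds, some relaxation of size at most $(K+m)B^m$ satisfies $\mathrm{LP}=M$. For a packing instance with capacities at most $W$, where $W\ge2$, and for $0<\varepsilon\le1$, some relaxation of size $O(K(\varepsilon^{-1}\log W)^m)$ satisfies $\mathrm{LP}\le(1+\varepsilon)M$.*

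*Proof.* Use the construction of Balas (1998). Write $x=\sum_\theta x^\theta$, where $x^\theta\ge0$ has all group sums equal to $\mu_\theta$ and satisfies the rows of (1) with right-hand sides $\mu_\theta c_r(\theta)$. Require $\sum_\theta\mu_\theta=1$. The projection is $T$.

For the second claim, divide the thresholds of row $r$ with $c_r\ge0$ into the classes $c_r=0$ and $(1+\varepsilon)^a\le c_r<(1+\varepsilon)^{a+1}$, for $a=0,1,\dots$. Keep the largest threshold in each class. For each vector $\theta'$ of kept thresholds, multiply the right-hand sides of (1) by $1+\varepsilon$. The enlarged polytope contains $P_\theta$ for every $\theta$ in the same classes. Dividing its non-dummy coordinates by $1+\varepsilon$, and moving the remaining mass to the dummies, maps it into $P_{\theta'}$. Apply Balas's construction to the enlarged polytopes. ∎

### 2.2 Prior-art boundary

Table 1 places the results among their nearest predecessors. To our knowledge, none of these works gives a lower bound for relaxations that match a threshold certificate with several constraints.

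**Table 1.** Related work and the present question.

| Stream | Earlier result | Treatment here |
|---|---|---|
| Group envelopes (Shao, 2026) | Shared multipliers for one constraint | Tight multiplier count, and hardness when the number of constraints is a parameter |
| Strong robust formulations (Atamtürk, 2006; Büsing et al., 2023) | Stronger models of a budgeted protection term | Lower bounds for all objective-independent LPs of a given strength |
| Unions of polytopes (Conforti et al., 2020) | Polynomial-size formulations of the hull of two polytopes can need linearly many extra variables | Counts inequalities for $B^m$ polytopes generated by one instance |
| Knapsack hulls (Pokutta and Van Vyve, 2013; arXiv:2612.35578) | Superpolynomial size for the integer hull | Finds the exponent for a polynomial-size relaxation |
| Parameterized formulations (Gajarský et al., 2018) | No size $f(k)n^{O(1)}$ for independent sets of size $k$ | Gives bounds sharp up to constants for fixed parameters |

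Fooling sets cannot prove a bound above $(K+1)^2$ in dimension $K$ (Fiorini et al., 2013), so they cannot give Theorem 6. We use the factorization method of Yannakakis (1991) and its extension to approximations by Braun et al. (2015). Testing sunflowers against a random object follows the spirit of Razborov (1985), and Lemma 4 is a corruption argument in the sense of Razborov (1992). The bounded-independence theme of arXiv:2612.35578 prompted the use of random slack functions.

Section 3 proves two combinatorial bounds. Section 4 realizes the first on a face of $T$. Section 5 applies the second to tolerances and then counts multipliers.

## 3 Sunflower bounds for linear relaxations

**Lemma 2 (Slack functions; Yannakakis, 1991).** *Let a linear system with $\nu$ inequalities have projection $P$, and let $x^u\in P$ for $u$ in a finite nonempty set $\mathcal U$. There are functions $a_0,\dots,a_\nu:\mathcal U\to[0,\infty)$ whose convex cone contains $u\mapsto f(x^u)$ for every affine $f$ that is nonnegative on $P$.*

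*Proof.* Fix a feasible lift of each $x^u$. Let $a_0=1$, and let $a_\ell(u)$ be the slack of inequality $\ell$ at that lift. Apply the affine form of Farkas' lemma. ∎

A *word* is an element $k$ of $\Sigma=\{0,\dots,p-1\}^\tau$. We identify it with its set of $\tau$ *symbols* $(c,k_c)$. A *marking* is a set of symbols, and $A(k)$ is the number of marked symbols of $k$.

A *sunflower* is a family of distinct words that contain a common *core* and are pairwise disjoint outside it. The parts outside the core are its *petals*. A single word is a sunflower with empty core, so petals are always nonempty. We use the lemma of Erdős and Rado (1960): any family of more than $\tau!\rho^\tau$ sets of size $\tau$ contains a sunflower with $\rho+1$ members.

Put $\pi=2^{-\tau}$. If the symbols of a petal are marked independently with probability $1/2$, then exactly one is marked with probability at least $\pi$.

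### 3.1 Words with a counter

Let $\mathcal U=\Sigma\times\{0,\dots,Z-1\}$. For $u=(k^0,z_0)\in\mathcal U$ and a marking disjoint from $k^0$, define
$$S_u(k,z)=[\Delta]_++\big(A(k)-1\big)\big(ZA(k)+\Delta\big),\qquad \Delta=z-z_0-1.\tag{3}$$
This equals $[-\Delta]_+$ when $A(k)=0$ and $[\Delta]_+$ when $A(k)=1$. It is positive when $A(k)\ge2$, because $\Delta\ge-Z$. Hence $S_u\ge0$, $S_u(u)=1$, and
$$S_u(k^0,z)=0\ \text{ if }z>z_0,\qquad S_u(k,z)=0\ \text{ if }A(k)=1\text{ and }z\le z_0.\tag{4}$$

**Lemma 3 (Exact bound).** *If the cone of nonnegative functions $a_0,\dots,a_\nu$ on $\mathcal U$ contains every function (3), then $\nu+1\ge Zp^\tau/C_\tau$, where*
$$C_\tau=\sum_{\rho\ge0}\tau!(\rho+1)^\tau(1-\pi)^\rho<\infty.$$

*Proof.* For each $u$, mark the symbols outside its word independently with probability $1/2$. We claim that every $R\subseteq\mathcal U$ satisfies
$$\sum_{u\in R}\Pr[S_u>0\text{ throughout }R]\le C_\tau.\tag{5}$$

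By the first part of (4), an element contributes only if it has the largest counter among the elements of $R$ with its word. List these elements in nondecreasing order of counter. Their words are distinct.

Let $\rho(u)$ be the largest number of earlier elements whose words form a sunflower together with the word of $u$. At most $\tau!(\rho+1)^\tau$ listed elements have $\rho(u)\le\rho$. Otherwise their words would contain a sunflower with $\rho+2$ members, and its last member would have $\rho(u)\ge\rho+1$.

Consider a sunflower attaining $\rho(u)$. Its core lies in the word of $u$ and is therefore unmarked. The other petals avoid that word and each other. Each earlier member thus has $A=1$ with probability at least $\pi$, independently of the others. By the second part of (4), any such member is a zero of $S_u$. The term of $u$ in (5) is consequently at most $(1-\pi)^{\rho(u)}$. Summing proves (5).

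Now let $R_\ell$ be the support of $a_\ell$. Since $S_u(u)=1$, any nonnegative representation of $S_u$ gives a positive coefficient to some $a_\ell$ with $u\in R_\ell$. Then $S_u>0$ throughout $R_\ell$. This holds for every marking, so
$$1\le\sum_{\ell:\,u\in R_\ell}\Pr[S_u>0\text{ throughout }R_\ell].$$
Summing over $u$ and applying (5) gives $|\mathcal U|\le(\nu+1)C_\tau$. ∎

### 3.2 A bound that survives a constant shift

An approximate relaxation yields slack functions with no zeros, so supports alone no longer suffice.

**Lemma 4 (Shifted bound).** *Let $\eta=4^{-\tau}/8$. If the cone of nonnegative functions $a_0,\dots,a_\nu$ on $\Sigma$ contains $(A-1)^2+\eta$ for every marking, then $\nu+1\ge c_\tau p^\tau$, where $c_\tau>0$ depends only on $\tau$.*

*Proof.* Mark all symbols independently with probability $1/2$. Let $Y_0=\{A=0\}$ and $Y_1=\{A=1\}$. For $R\subseteq\Sigma$, put
$$\operatorname{ex}(R)=\Big[\,|R\cap Y_0|-\frac2\pi|R\cap Y_1|\,\Big]_+.$$
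This quantity is subadditive over disjoint unions.

Let $G$ be a sunflower with $\rho$ members. If its core contains a marked symbol, then $\operatorname{ex}(G)=0$. Conditional on an unmarked core, its members lie in $Y_1$ independently, each with probability at least $\pi$. By the Chernoff bound, fewer than $\pi\rho/2$ do so with probability at most $e^{-\pi\rho/8}$. Hence $\mathbb E\operatorname{ex}(G)\le\rho e^{-\pi\rho/8}$.

Partition an arbitrary $R$ by repeatedly removing a largest sunflower. Just before a part of size $\rho$ is first removed, at most $\tau!\rho^\tau$ words remain. The parts of size $\rho$ therefore contain at most that many words in total, and
$$\mathbb E\operatorname{ex}(R)\le C':=\sum_{\rho\ge1}\tau!\rho^\tau e^{-\pi\rho/8}.$$

Discard zero functions and scale each remaining $a_\ell$ to have maximum $1$. Write $a_\ell(Y)=\sum_{k\in Y}a_\ell(k)$, and let $R_{\ell b}=\{2^{-b-1}<a_\ell\le2^{-b}\}$ for $b\ge0$. Then
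$$a_\ell(Y_0)\le\sum_b2^{-b}|R_{\ell b}\cap Y_0|\le\frac4\pi a_\ell(Y_1)+H_\ell,\tag{6}$$
where $H_\ell=\sum_b2^{-b}\operatorname{ex}(R_{\ell b})$ has expectation at most $2C'$.

For each marking, write $(A-1)^2+\eta=\sum_\ell\beta_\ell a_\ell$ with $\beta_\ell\ge0$. Evaluating at a maximizer of $a_\ell$ gives $\beta_\ell\le\tau^2+1$. Multiply (6) by $\beta_\ell$ and sum to obtain
$$|Y_0|\le\frac{4\eta}\pi|Y_1|+(\tau^2+1)\sum_\ell H_\ell.$$
Here $\mathbb E|Y_0|=\pi p^\tau$, $|Y_1|\le p^\tau$, and $4\eta/\pi=\pi/2$. Taking expectations gives $\pi p^\tau/2\le2C'(\tau^2+1)(\nu+1)$. ∎

## 4 Exact certification

### 4.1 The switch construction

Fix integers $m\ge2$ and $p,t\ge1$, and a power of two $Z\ge2$. Set
$$q=p^t,\qquad h=Z-1+(m-1)tp.$$
A *label* is an integer $0\le j<q$, written with $t$ digits in base $p$. Rows are numbered cyclically. Each row has budget $1$ and capacity $hq+Z-1$.

A *switch of scale $\sigma$* between distinct rows $r$ and $s$ is a group with two options, $(r,j)$ and $(s,j)$, for every label $j$. Each option has weight $\sigma(q-j)$ and deviation $hj$ in the row it names, and zero data in the other rows. The instance has three kinds of groups.

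- **Counter.** One group has options $z=0,\dots,Z-1$, initially with zero data. Write $\xi_z$ for its variables and $\bar z=\sum_zz\xi_z$.
- **Carriers.** For every row $r$ and $0\le b<\log_2Z$, there is a switch $C_{r,b}$ of scale $2^b$ between $r$ and $r+1$.
- **Readers.** For all rows $r<s$, every digit position $c$, and every digit value $a$, there are two switches of scale $1$ between $r$ and $s$. We call them the positive and the negative reader.

Finally, some options receive a *load*, which is added to their weight in every row. Counter option $z$ has load $Z-1-z$. Each option $(2,j)$ of $C_{1,b}$ has load $2^b$. Let $\Lambda(x)$ be the total load of $x$.

The scales sum to $mh$, and each is less than $h$. The threshold vectors are $hk$, where $k$ ranges over the $m$-tuples of labels.

**Lemma 5 (A face that records digits and counter).** *The hull $T$ has a face $F=\operatorname{conv}\bigcup_kF_k$, where $F_k=F\cap P_{hk}$, with two properties.*

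*(a) For every $k$ and $z$, the set $F_k$ contains a selection $x^{k,z}$ with $\xi_z=1$.*

*(b) Each of the quantities*
$$\mathbf 1[k_r=j],\qquad \mathbf 1[k_r=j]\,\bar z,\qquad \mathbf 1[k_r=j]\,\mathbf 1[\text{digit }c\text{ of }k_s\text{ is }a]\quad(r<s)$$
*agrees on $F_k$ with a linear function of $x$ whose coefficients do not depend on $k$.*

*Proof.* **First face.** Let $N_r(x)$ be the total mass on switch options naming row $r$, each counted with its scale. Then $\sum_rN_r(x)=mh$ on $X$. At threshold $hk_r$, the coefficient of option $(r,j)$ in row $r$, apart from its load, is
$$\sigma(q-j)+h[j-k_r]_+=\sigma(q-k_r)+\sigma[k_r-j]_++(h-\sigma)[j-k_r]_+.$$
The last two terms have sum zero if $j=k_r$, and positive sum otherwise. Let $E_r(x)\ge0$ be their total contribution. Row $r$ of $P_{hk}$ becomes
$$(q-k_r)\big(N_r(x)-h\big)+E_r(x)+\Lambda(x)\le Z-1.\tag{7}$$

Some row has $N_r\ge h$, so $\Lambda\le Z-1$ is valid on $T$. Suppose $x\in P_{hk}$ has $\Lambda(x)=Z-1$. Since $q-k_r>0$, (7) gives $N_r\le h$ for all $r$. It follows that $N_r=h$ and $E_r=0$ for all $r$. In particular, every switch option used in row $r$ has label $k_r$.

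**Second face.** For a reader pair with parameters $(r,s,c,a)$, let $\chi(j)$ indicate that digit $c$ of $j$ is $a$. Give option $(s,j)$ the coefficient $1-2\chi(j)$ in the positive reader and $2\chi(j)-1$ in the negative reader. Let $\Psi(x)$ be the resulting linear function, summed over all pairs.

For a point of $P_{hk}$ on the first face, the pair contributes
$$(1-2\chi(k_s))(\alpha^+-\alpha^-)\le1,$$
where $\alpha^\pm\in[0,1]$ are the masses that the two readers put in row $s$. Equality holds exactly when
$$\alpha^+=1-\chi(k_s),\qquad \alpha^-=\chi(k_s).\tag{8}$$
Define
$$F=\Big\{x\in T:\ \Lambda(x)=Z-1,\ \ \Psi(x)=\binom m2tp\Big\}.$$
This is a face of the first face, hence a face of $T$. It is therefore the convex hull of the sets $F_k$.

**The counter.** Let $x\in F_k$. By (8), each reader pair puts one unit in each of its two rows. The readers thus contribute $(m-1)tp$ to every $N_r$. Let $y_r$ be the scaled mass that the carriers $C_{r,b}$ put in row $r+1$. Then
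$$h=N_r=(m-1)tp+(Z-1-y_r)+y_{r-1},$$
so all $y_r$ are equal. Also $Z-1=\Lambda=Z-1-\bar z+y_1$. Hence $y_r=\bar z$ for every $r$.

**The two properties.** For (b), the first quantity is $1/h$ times the scaled mass on all options $(r,j)$. The second is the scaled mass on the options $(r,j)$ of the carriers $C_{r-1,b}$. The third is the variable of option $(r,j)$ in the corresponding positive reader.

For (a), choose counter option $z$ and use label $k_r$ in each row $r$. Set the readers according to (8). Put $C_{r,b}$ in row $r+1$ if bit $b$ of $z$ is one, and in row $r$ otherwise. This selection has $N_r=h$, $E_r=0$, and $\Lambda=Z-1$. It satisfies (7) and lies in $F_k$. ∎

### 4.2 The optimal size

**Theorem 6 (Optimal size with several constraints).** *Fix $m\ge2$ and $\delta>0$. Let $K$ be sufficiently large, let the integer $B\ge1$ satisfy $B^{1+\delta}\le K$, and prescribe integer budgets $1\le\Gamma_r\le K/4$. There is an instance with at most $K$ options, at most $B$ thresholds per row, and nonnegative integer constraint data of magnitude $O(K^2)$, for which every linear relaxation satisfying*
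$$\mathrm{LP}(v)\le M(v)\qquad\text{for all real }v$$
*has size $\Omega(KB^m)$. By Proposition 1, this is optimal up to a constant factor.*

*Proof.* Choose
$$t=\lfloor1/\delta\rfloor+1,\qquad p=\lfloor B^{1/t}\rfloor,$$
and let $Z$ be the largest power of two not exceeding $K/2$. Then $2^{-t}B\le q\le B$ and $Z>K/4$. The switches contain $O(B\log K+B^{1+1/t})=o(K)$ options. Since $h=O(K)$ and $q\le K$, the data have the stated magnitude.

First take all budgets equal to one. Let the relaxation have size $\nu$ and projection $P$. The hypothesis implies $P\subseteq T$. Adding the two equations that define $F$ gives a system of the same size with projection $P\cap F$. It contains all the robust feasible selections $x^{k,z}$.

Read $k$ as a word of $\tau=mt$ digits, and fix a function $S_u$ from (3). For $x\in F_k$,
$$\sum_z\xi_zS_u(k,z)=\sum_z\xi_z[z-z_0-1]_++ZA(k)\big(A(k)-1\big)+\big(A(k)-1\big)(\bar z-z_0-1).\tag{9}$$
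Write $A(k)=\sum_rA_r(k_r)$, where $A_r$ is a sum of digit indicators. By Lemma 5(b), each of
$$A_r(k_r),\qquad A_r(k_r)^2,\qquad A_r(k_r)\bar z,\qquad A_r(k_r)A_s(k_s)\quad(r<s)$$
is a linear function of $x$ with coefficients independent of $k$. Thus a single affine function $f$ agrees with (9) on every $F_k$.

The left side of (9) is nonnegative, so $f\ge0$ on $F$. Moreover, $f(x^{k,z})=S_u(k,z)$. Lemmas 2 and 3 now give
$$\nu+1\ge\frac{Zq^m}{C_{mt}}\ge\frac{KB^m}{2^{mt+2}C_{mt}}.$$

For general budgets, add $\max_r\Gamma_r-1$ single-option groups of weight zero. In row $r$, give $\Gamma_r-1$ of them deviation $h(q-1)$ and the rest deviation zero, and raise the capacity by $(\Gamma_r-1)h(q-1)$. Both sides of row $r$ in (1) increase by $(\Gamma_r-1)(h(q-1)-\theta_r)$. The polytopes $P_\theta$ are therefore unchanged apart from constant coordinates. The total number of options is at most $K/2+K/4+o(K)\le K$. ∎

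Take $B=\lfloor K^{1/(1+\delta)}\rfloor$ with $\delta$ arbitrarily small. For each fixed $m\ge2$, the worst-case size in terms of $K$ alone then lies between $K^{m+1-o(1)}$ and $O(K^{m+1})$.

## 5 Certification to a tolerance

Call integers $w_1>\dots>w_q\ge1$ *$\kappa$-separated* if $w_{j+1}\le(1-\kappa)w_j$ for all $j$. For $0<\kappa\le1/2$ and $N\ge2/\kappa$, there is such a sequence with
$$w_1\le N,\qquad q\ge\frac{\ln(\kappa N/2)}{3\kappa}.\tag{10}$$
To obtain it, start at $\lceil1/\kappa\rceil$ and repeatedly replace $w$ by $\lceil(1+2\kappa)w\rceil$. Each step multiplies $w$ by at least $1/(1-\kappa)$ and at most $1+3\kappa$. List the terms not exceeding $N$ in decreasing order.

### 5.1 Approximate relaxations and the envelope

For $m\ge2$ and integers $w_1>\dots>w_q\ge1$, define the *pair instance* as follows. In this subsection put
$$n=m(m-1),\qquad h=2(m-1),\qquad b_j=h(w_1-w_j).$$
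There is one group for each ordered pair $(r,s)$ of distinct rows. It has a dummy and the options $(j,j')\in\{1,\dots,q\}^2$. Option $(j,j')$ has weight $w_j$ and deviation $b_j$ in row $r$, weight $w_{j'}$ and deviation $b_{j'}$ in row $s$, and zero data elsewhere. Every row has capacity $hw_1$ and budget $1$.

For $k\in\{1,\dots,q\}^m$, let $\theta^k=(b_{k_1},\dots,b_{k_m})$. These are all the threshold vectors. Let $x^k$ select $(k_r,k_s)$ in group $(r,s)$. Each row is used by $h$ groups and $c_r(\theta^k)=hw_{k_r}$, so $x^k$ satisfies every row of $P_{\theta^k}$ with equality.

**Lemma 7 (Exact multipliers).** *Suppose all non-dummy values lie in $[1-\gamma,1+\gamma]$, where $0<\gamma\le1/2$. If*
$$\lambda_rw_{k_r}\le\tfrac14\quad\text{and}\quad\lambda_r|w_j-w_{k_r}|\ge2\gamma\qquad\text{for all }r\text{ and }j\ne k_r,$$
*then $D(\lambda,\theta^k)=v^\top x^k$.*

*Proof.* At $\theta^k$, label $j$ has row-$r$ coefficient
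$$w_j+h[w_{k_r}-w_j]_+\ge w_{k_r}+|w_j-w_{k_r}|.$$
In (2), option $(k_r,k_s)$ has score at least $1-\gamma-\frac12\ge0$, so it is as good as the dummy. Any other option gains at most $2\gamma$ in value and pays at least $2\gamma$ more. Thus $x^k$ attains every group maximum. Since it fills each row exactly, the multiplier terms cancel. ∎

**Theorem 8 (Size under a relative tolerance).** *Fix $m\ge2$, and let $\varepsilon>0$ be sufficiently small in terms of $m$.*

*(a) For every $W\ge\varepsilon^{-2}$, there is a packing instance with capacities at most $W$ and $O((\varepsilon^{-1}\log W)^2)$ options on which every linear relaxation satisfying $\mathrm{LP}\le(1+\varepsilon)M$ has size $\Omega((\varepsilon^{-1}\log W)^m)$.*

*(b) There is a packing instance with $K=\Theta(\varepsilon^{-2})$ options on which every linear relaxation satisfying $\mathrm{LP}\le(1+\varepsilon)U$ has size $\Omega(\varepsilon^{-m})=\Omega(K^{m/2})$.*

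*Proof.* Let $\eta=4^{-m}/8$ and $\gamma=(n+1)\varepsilon/\eta$, and assume $\gamma\le1/16$. Read $k$ as a word of length $m$ over $q$ letters. For a marking, let $\mu_r(j)$ indicate that symbol $(r,j)$ is marked. Give option $(j,j')$ of group $(r,s)$ the value
$$1+\gamma\Big(\frac{\mu_r(j)}{m-1}-\mu_r(j)\mu_s(j')\Big)\in[1-\gamma,1+\gamma].$$
Since $\sum_{r\ne s}\mu_r(k_r)\mu_s(k_s)=A(k)^2-A(k)$, we have
$$v^\top x^k=n+\gamma-\gamma\big(A(k)-1\big)^2.\tag{11}$$

For (a), apply (10) with $\kappa=8\gamma$ and $N=W/h$. Here $\kappa N/2\ge\varepsilon W\ge\sqrt W$, so we may take $q=\lceil(\ln W)/(6\kappa)\rceil$. Separation gives $|w_j-w_{k_r}|\ge8\gamma w_{k_r}$ for $j\ne k_r$. Lemma 7 applies at $\theta^k$ with $\lambda_r=1/(4w_{k_r})$, and (11) gives $M(v)\le n+\gamma$.

For (b), take $q=\lfloor1/(8\gamma)\rfloor$ and $w_j=q+1-j$. The single multiplier $\lambda=(2\gamma,\dots,2\gamma)$ satisfies Lemma 7 at every threshold vector. Hence $U(v)\le n+\gamma$.

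In either case,
$$\mathrm{LP}(v)\le(1+\varepsilon)(n+\gamma)\le n+\gamma+\eta\gamma.$$
The affine function $(n+\gamma+\eta\gamma-v^\top x)/\gamma$ is therefore nonnegative on the relaxation. By (11), its value at $x^k$ is $(A(k)-1)^2+\eta$. This holds for every marking, so Lemmas 2 and 4 give size $\Omega(q^m)$. ∎

The same instances limit any extension of Shao's evaluation algorithm.

**Corollary 9 (Hardness of one envelope evaluation).** *Computing $\phi(\lambda)$ for a given multiplier is W[1]-hard with parameter $m$, even for packing instances with unit budgets and polynomially bounded constraint data. Unless $\mathrm{FPT}=\mathrm W[1]$, it cannot be done in time $f(m)K^{O(1)}$ with $f$ computable and an exponent independent of $m$.*

*Proof.* Deciding whether a simple graph has a clique of size $m$ is W[1]-hard (Downey and Fellows, 1995). Given a graph on $\{1,\dots,q\}$, take the pair instance with $w_j=q+1-j$, and put $\gamma=1/(8q)$. Give option $(j,j')$ value $1+\gamma$ if $j$ and $j'$ are adjacent, and value $1$ otherwise. By Lemma 7, $\phi(2\gamma,\dots,2\gamma)=\max_kv^\top x^k$. This equals $n(1+\gamma)$ exactly when the clique exists. ∎

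### 5.2 Adaptive certification

Fix $v$. An *$\varepsilon$-certificate* is a set $\mathcal L$ of multipliers such that every $\theta$ with $P_\theta\ne\varnothing$ has some $\lambda\in\mathcal L$ with
$$D(\lambda,\theta)\le(1+\varepsilon)M(v).$$
A threshold search that reaches relative gap $\varepsilon$ using evaluated envelopes and individual LP solves produces such a set. Each final cell contributes its multiplier, and each solved LP contributes an optimal dual multiplier. The branching rule and the shape of the cells are immaterial.

**Theorem 10 (Optimal number of multipliers).** *Fix $m\ge1$, and let $0<\varepsilon\le1/(10m)$ and $W\ge\varepsilon^{-2}$. Over packing instances with capacities at most $W$ and at most $B$ thresholds per row, the worst-case size of a smallest $\varepsilon$-certificate is*
$$\Theta\big(\min\{B,\varepsilon^{-1}\log W\}^m\big).$$
*The lower bound holds with unit budgets and $O(B)$ binary items of value one.*

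*Proof.* For the upper bound, choose an optimal multiplier for each feasible $\theta$. These form a certificate of size at most $B^m$. Let $\lambda^{\max}$ be their largest coordinate.

The group maxima in (2) are nonnegative and nonincreasing in $\lambda$. Thus each chosen multiplier satisfies $\sum_r\lambda_rc_r(\theta)\le M$, and raising its coordinates can increase only this first sum. If $c_r(\theta)=0$, raise $\lambda_r$ to $\lambda^{\max}$ at no cost. Otherwise $c_r(\theta)\ge1$, so $\lambda_r\le M$. Round it up to the grid
$$\frac{\varepsilon M}{2mW}\Big(1+\frac\varepsilon2\Big)^a,\qquad a=0,1,\dots.$$
(If $M=0$, such a coordinate is already zero.) The total increase in $D$ is at most $\varepsilon M/2+\varepsilon M/2$. Each coordinate now takes one of $O(\varepsilon^{-1}\log W)$ values.

For the lower bound, apply (10) with $\kappa=5m\varepsilon$ and $N=W/2$, and keep at most $B$ terms. Since $\kappa N/2\ge\sqrt W$, this gives $q=\Omega(\min\{B,\varepsilon^{-1}\log W\})$. For each row $r$ and each $j$, create three binary items of value one that use only row $r$, with weight $w_j$ and deviation $2(w_1-w_j)$. Each item forms a group with its dummy. All capacities are $2w_1$, and all budgets are one.

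At the threshold vector with $\theta_r=2(w_1-w_{k_r})$, row $r$ has right-hand side $2w_{k_r}$. Every item in that row has coefficient at least $w_{k_r}$, with equality for the three items of index $k_r$. Hence $M=2m$, while
$$D(\lambda,\theta)\ge\sum_r\big(2\lambda_rw_{k_r}+3[1-\lambda_rw_{k_r}]_+\big)\ge2m+\sum_r|1-\lambda_rw_{k_r}|.$$
A multiplier that certifies $\theta$ must therefore satisfy $|1-\lambda_rw_{k_r}|\le2m\varepsilon$ for every $r$. Because $(1-5m\varepsilon)(1+2m\varepsilon)<1-2m\varepsilon$, this determines each $k_r$. The $q^m$ threshold vectors need distinct multipliers. ∎

For $m=1$ and $\varepsilon^{-1}\log W\ge B$, these instances have $K=\Theta(B)$. They force Shao's adaptive search to perform $\Omega(K)$ envelope evaluations or LP solves, the same order as a complete scan.

### 5.3 Scope and limitations

All lower bounds are worst-case statements and are consistent with the speedups measured by Shao (2026). Theorems 6 and 8 use large menus and concern linear relaxations built without the objective. They do not bound semidefinite formulations or the running time of arbitrary algorithms. Theorem 10 permits dependence on the objective, but only for certificates of the form (2).

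Theorem 6 is tight up to a constant that depends on $m$ and $\delta$. Whether $\Omega(K^{m+1})$ holds without the $K^{o(1)}$ loss is not settled here. Theorem 8(a) and Proposition 1 differ by a factor of order $K$, the size of one threshold LP. The bounds of Theorem 8 are superlinear in the number of options only for $m\ge3$.

## 6 Conclusion

With a fixed number $m\ge2$ of robust constraints and $K\ge B^{1+\delta}$, writing out every threshold LP is worst-case optimal, up to a constant factor, among objective-independent linear relaxations of that strength. On packing instances, a small tolerance reduces the effective number of thresholds per row to order $\varepsilon^{-1}\log W$. The $m$-th power of that number remains necessary in the worst case, for inequalities and for shared multipliers. The optimal relaxation size for binary items, and the corresponding question for semidefinite relaxations, remain open.
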